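# Neighbor Systems and Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartvigsen's exchange condition for neighbor systems makes sense for moves of any length. For an independence system and moves of length at most $k+1$, it is equivalent to Mestre's notion of $k$-extendibility. We prove that this condition alone implies a prophet inequality with ratio $O(k)$. That is, suppose the elements have independent nonnegative values with known distributions and arrive in an arbitrary fixed order. Then an online algorithm can collect, in expectation, a $1/(2400k)$ fraction of the expected optimum. No ratio below $k+1$ holds for all such systems, so the order of growth is optimal. Bounds of this order were known for intersections of $k$ matroids and for $k$-matchoids. We also show that the success of the greedy algorithm cannot replace the exchange condition: for every $\varepsilon>0$, the ratio is unbounded over the independence systems on which the greedy algorithm is always within a factor $1+\varepsilon$ of optimal. Our online algorithm is not claimed to run in polynomial time.

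## § 1. Introduction

This paper asks when a structure that is well suited to the greedy algorithm is also well suited to online selection. The elements of a ground set arrive one at a time. Each reveals a random value and must be accepted or rejected at once, and the accepted set must remain feasible. A *prophet inequality with ratio $c$* says that some online algorithm obtains, in expectation, at least $1/c$ of the expected value of the best feasible set. We first recall the relevant structures and what is known about them.

**Matroids.** Krengel and Sucheston [11] obtained ratio 2 for the choice of a single element. Kleinberg and Weinberg [9] extended this to all matroids, and Dütting and Kleinberg [4] to polymatroids.

**Matroid intersections and matchoids.** For the intersection of $k$ matroids, ratio $4k-2$ was proved in [9]. Feldman, Svensson, and Zenklusen [6] obtained $e(k+1)$. See MacRury, Nuti, and Vondrák [13] for recent results on these systems and on $k$-matchoids. All of these arguments work with the matroids from which the system is built.

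**Neighbor systems.** Hartvigsen [7] described matroids, delta-matroids, and the jump systems of Bouchet and Cunningham [2] by a single condition. Given two feasible vectors and a coordinate in which they differ, one can move from the first toward the second, in that coordinate, by a move of a prescribed kind. His moves change at most two coordinates, and the resulting systems were studied further by Shioura [17]. The last section of [7] proposes allowing other moves.

**Extendible systems.** Mestre [15] introduced the $k$-extendible systems and showed that the greedy algorithm is within a factor $k$ of optimal on them. They include the $k$-matchoids, but they need not be built from a bounded number of matroids per element. We observe that they are exactly the independence systems satisfying Hartvigsen's condition with moves of length at most $k+1$.

**$k$-systems.** This larger class, studied by Jenkyns [8] and by Korte and Hausmann [10], consists of all independence systems on which the greedy algorithm is always within a factor $k$ of optimal. Yan [18] obtained a ratio of $k+1$ for them when the algorithm may choose the order of arrival.

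**Arbitrary independence systems.** Rubinstein [16] proved a ratio that is polylogarithmic in the number of elements. No constant is possible (see [1] and [9]).

Our main result is a prophet inequality with ratio $2400k$ for every $k$-extendible system and every fixed arrival order. To our knowledge, no bound depending only on $k$ was previously known, even for $k=2$. A simple example gives the lower bound $k+1$, so the optimal ratio for this class is $\Theta(k)$. Our second result is that no prophet inequality with a constant ratio holds for $(1+\varepsilon)$-systems, however small $\varepsilon$ is. Thus $k$-extendible systems and $k$-systems, which have the same greedy guarantee, behave quite differently online. (For matroid intersections the earlier results have much better constants, and some allow stronger adversaries.)

The main difficulty is that many light elements may arrive first and block the heavy ones. The exchange condition makes room for a heavy element by discarding $k$ others, but an online algorithm cannot discard anything. We overcome this in two steps.

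First we construct, offline, a random feasible set of density about $1/k$. It is built from the light elements to the heavy ones, in such a way that a heavy element displaces only $O(\log k)$ lighter ones on average. Then we delete each element with probability $1/2$. After this, each displacement reveals at most one bit about the heavy elements. At density $1/k$, a leak of a small multiple of $\log k$ bits per element turns out to be harmless: an online algorithm can simulate the random set and collect a constant fraction of it.

Several ingredients come from earlier work. The use of an independent sample of the optimum, which shrinks as elements are selected, is from [9]. Sampling at rate about $1/k$ while maintaining a feasible superset of the selection appears in Feldman, Harshaw, and Karbasi [5]. Bounding the error of a sequential coupling by the chain rule for relative entropy goes back to Marton [14]. The reduction to active elements in Section 4 is standard (see [6] and [12]).

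Section 2 gives the definitions and states the main theorem. Section 3 relates neighbor systems to extendible systems. Section 4 states the algorithm, Section 5 constructs the random set that it simulates, and Section 6 completes the analysis. Section 7 proves the two lower bounds, and Section 8 gives a corollary and some open questions.

## § 2. Definitions

Let $E$ be a finite set. A vector $z\in\mathbf Z^E$ is *between* $u$ and $v$ if each $z(i)$ lies in the closed interval with endpoints $u(i)$ and $v(i)$. We write $x(A)=\sum_{e\in A}x_e$, $A+e=A\cup\{e\}$, and $t^+=\max(t,0)$.

**Definition 2.1.** A nonempty finite set $\mathcal F\subseteq\mathbf Z^E$ is a *neighbor system of radius $\rho$* if the following holds:

- Whenever $u,v\in\mathcal F$ and $u(i)\ne v(i)$, some $z\in\mathcal F$ between $u$ and $v$ satisfies $z(i)\ne u(i)$ and $\|z-u\|_1\le\rho$.

This is Definition 2.1 of [7], with every move of length at most $\rho$ allowed.

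An *independence system* is a nonempty family $\mathcal I\subseteq 2^E$ that is closed under taking subsets. We call its members *feasible*, and reserve the word "independent" for random variables.

**Definition 2.2** ([15]). Let $k$ be a positive integer. An independence system is *$k$-extendible* if the following holds:

- Whenever $A\subseteq B$, $e\notin B$, and both $B$ and $A+e$ are feasible, there is $Y\subseteq B\setminus A$ with $|Y|\le k$ such that $(B\setminus Y)+e$ is feasible.

In the online problem, the elements have independent nonnegative random values $X_e$ with finite means. The algorithm knows $\mathcal I$ and the distributions, and it may randomize. The arrival order is fixed before any random choice is made, but the algorithm learns it only as the elements arrive.

**Theorem 2.3.** *Let $\mathcal I$ be $k$-extendible. There is an online algorithm that always accepts a feasible set and, for every fixed arrival order, obtains expected value at least*
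$$\frac1{2400k}\;\mathbf E\Big[\max_{I\in\mathcal I}\sum_{e\in I}X_e\Big].$$

## § 3. Examples

In this section we describe the systems to which Theorem 2.3 applies.

**Proposition 3.1.** *Let $\mathcal F$ be a neighbor system of radius $k+1$ consisting of nonnegative vectors. Take a finite set of items, each with a type in $E$. Call a set of items feasible if its vector of type counts is at most some vector of $\mathcal F$. Then the feasible sets form a $k$-extendible system.*

*Proof.* Let $A,B,e$ be as in Definition 2.2. Let $a,b$ be the count vectors of $A,B$, and let $e$ have type $i$. Choose $u,v\in\mathcal F$ dominating the count vectors of $B$ and $A+e$, respectively. If $b(i)<u(i)$, take $Y=\emptyset$. If $B\setminus A$ contains an item of type $i$, let $Y$ consist of that item.

Otherwise $u(i)=b(i)=a(i)<v(i)$. Definition 2.1 gives $z\in\mathcal F$ with $z(i)>b(i)$, $z\ge a$, and $\sum_j(u(j)-z(j))^+\le k$. For each $j$, put into $Y$ exactly $(b(j)-z(j))^+$ items of type $j$ from $B\setminus A$. There are enough such items because $z\ge a$. □

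**Proposition 3.2.** *An independence system is $k$-extendible if and only if its incidence vectors form a neighbor system of radius $k+1$.*

*Proof.* For sufficiency, apply Proposition 3.1 with one item of each type. For necessity, let $B,C$ be feasible. If $i\in B\setminus C$, move from $B$ to $B\setminus\{i\}$. If $i\in C\setminus B$, apply Definition 2.2 with $A=B\cap C$ and $e=i$. □

**Hartvigsen's systems:** Jump systems have radius 2, and the $N_\rho$-neighbor systems of [7] have radius $\rho$. The systems defined by a cone condition in Section 8 of [7] also have radius $\rho$ if their moves have length at most $\rho$.

**Intersections:** The intersection of a $k$-extendible and a $k'$-extendible system is $(k+k')$-extendible, since we may take the union of the two sets $Y$. Matroids are 1-extendible.

**Nonlinear budgets:** Let $c$ be any set function with $c(\emptyset)=0$ whose marginal values $c(A+e)-c(A)$, for $e\notin A$, all lie in $[1,k]$. For every budget $C\ge0$, the sets with $c(A)\le C$ form a $k$-extendible system. Indeed, one removes any $k$ elements of $B\setminus A$, or all of them if there are fewer.

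Already a linear budget shows that extendibility is more general than being a matchoid. Take $N$ items of cost 1, one item of cost 2, and budget $N$. Adding the last item to the other $N$ creates $N$ circuits, whereas adding an element to a feasible set of a $k$-matchoid creates at most $k$. So this 2-extendible system is not a $k$-matchoid for any $k<N$.

## § 4. The Online Algorithm

We first reduce the problem to one in which each element is simply active or inactive. Let $\mu$ be the distribution of an optimal feasible set, with ties broken by a fixed rule, and let $x_e$ be the probability that this set contains $e$. Elements with $x_e=0$ are always rejected, and we remove them from $E$.

Call $e$ *active* if $X_e$ lies in its top $x_e$-quantile, breaking ties at random so that this has probability exactly $x_e$. Let $w_e=\mathbf E[X_e\mid e\text{ active}]$. Among events of probability $x_e$, being active maximizes the integral of $X_e$. Hence
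$$\mathbf E\Big[\max_{I\in\mathcal I}\sum_{e\in I}X_e\Big]\le\sum_e w_ex_e. \tag{4.1}$$
An algorithm that looks only at which elements are active, and accepts only active elements, has expected value $\sum_ew_e\Pr(e\text{ is accepted})$.

**Online Algorithm:**

**Input:** A $k$-extendible system $\mathcal I$; a distribution $\mu$ on $\mathcal I$ with marginals $x_e>0$; and weights $w_e\ge0$. The elements are active independently, $e$ with probability $x_e$.

**Output:** A feasible set of active elements.

**Step 0:** Compute the distribution of the random feasible set $S$ defined in Section 5.

**Step 1:** Give each element $e$, when it arrives, a bit $s_e$ as follows. Let $q_e$ be the probability that $e\in S$, conditional on the incidence vector of $S$ agreeing with the bits given so far.

- If $e$ is active, set $s_e=1$ with probability $\min(1,q_e/x_e)$.
- If $e$ is inactive, set $s_e=1$ with probability $(q_e-x_e)^+/(1-x_e)$.

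In the remaining cases set $s_e=0$. Accept $e$ if it is active and $s_e=1$.

**End.**

Given the history, $s_e=1$ with probability $\min(q_e,x_e)+(q_e-x_e)^+=q_e$. Therefore $\{e:s_e=1\}$ has the same distribution as $S$, and we identify the two. The accepted set is contained in $S$, so it is feasible, and
$$\Pr(e\text{ is accepted})=\mathbf E\min(q_e,x_e). \tag{4.2}$$

By (4.1), Theorem 2.3 follows from the next result, which we prove in Sections 5 and 6.

**Theorem 4.1.** *For every input and every fixed arrival order, the Online Algorithm satisfies*
$$\sum_ew_e\Pr(e\text{ is accepted})\ge\frac1{2400k}\sum_ew_ex_e .$$

## § 5. Constructing the Random Set

In this section we construct $S$ and prove the key estimates (Theorem 5.3). The arrival order plays no part here.

**Lemma 5.1.** *Suppose $A\subseteq B$, and both $B$ and $A\cup K$ are feasible. Then there is a feasible $B'$ with $A\cup K\subseteq B'\subseteq B\cup K$ and $|B\setminus B'|\le k|K|$.*

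*Proof.* Add the elements of $K\setminus B$ one at a time by Definition 2.2. At each step, protect $A$ and all elements of $K$ already present. □

We fix a rule for choosing $B'$ in this lemma.

**Classes.** Label the elements $1,\dots,n$ so that $w_1\ge\dots\ge w_n$. A *prefix* is a set $\{1,\dots,i\}$. Put $H_j=\emptyset$ for $j\le0$, and $H_1=\{1\}$. For $j\ge1$, let $H_{j+1}$ be the shortest prefix with $x(H_{j+1})\ge2x(H_j)$, as long as one exists. Let $H_m$ be the last of these sets.

For $1\le j\le m$, put $L_j=H_j\setminus H_{j-1}$ and $\ell_j=x(L_j)$. Then
$$x(H_{j-1-i})\le2^{-i}x(H_{j-1})\le2^{-i}\ell_j\qquad(i\ge0). \tag{5.1}$$
Every nonempty prefix $H$ contains some $H_j$ with $x(H)<2x(H_j)$. Elements outside $H_m$ will never belong to $S$.

**Parameters.** Put
$$p=\frac1{64k},\qquad \lambda=\log_2\frac1p,\qquad r=\lceil\lambda\rceil,\qquad M=2r,\qquad\gamma=Mp .$$
Since $\lambda\ge6$, we have $M\le7\lambda/3$. Also $2^{-r}\le p$.

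**Random variables.** For each $e\in H_m$, let $U_e$ be uniform on $[0,1]$. For each $j$, define a random feasible set $T_j\subseteq L_j$ as follows. With probability $1/M$ it is the intersection of $L_j$ with a sample from $\mu$, and otherwise it is empty. All these variables are independent. Thus
$$\Pr(e\in T_j)=x_e/M\quad(e\in L_j),\qquad \Pr(T_j\ne\emptyset)\le1/M .$$
Write $T=\bigcup_jT_j$. Arrange the variables in the list
$$(U_e)_{e\in L_1},\ T_1,\ (U_e)_{e\in L_2},\ T_2,\ \dots,\ (U_e)_{e\in L_m},\ T_m, \tag{5.2}$$
with the elements of each class in increasing order. Let $\mathcal P_e$ be the $\sigma$-field generated by the variables that precede $U_e$ in this list. We ignore events of probability zero.

**States.** We process the list backwards, starting with $T_m$. Let $D$ be the set of elements $e$ for which $U_e$ has been processed. A *state* consists of a random feasible set $B$ and random thresholds $\theta_e\in[0,1]$ for $e\in D$. Its *selection* is
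$$G=\{e\in D:U_e<\theta_e\}.$$
We maintain three conditions.

- **(I1)** $B$ and the thresholds are functions of the processed variables.
- **(I2)** Each $\theta_e$ is $\mathcal P_e$-measurable, and $\theta_e\le\gamma\Pr(e\in B\cap T\mid\mathcal P_e)$.
- **(I3)** $G\subseteq B$.

Initially $D=B=\emptyset$. Informally, (I2) says that $G$ behaves like a sample of $B$ taken at rate $\gamma$. An insertion that removes $k$ elements from $B$ should therefore remove only about $\gamma k$ elements from $G$. The following operation achieves this.

**Inserting a set.** Let $K$ be a random feasible set, disjoint from $D$, that is a function of the variable now being processed.

1. Start with $G^0=\emptyset$ and scan $G$ in increasing order. Add $e$ to $G^0$ whenever $(K\cup G^0)+e$ is feasible.
2. By Lemma 5.1, choose a feasible $B'$ with $G^0\cup K\subseteq B'\subseteq B\cup K$ and $|B\setminus B'|\le k|K|$.
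3. For $e\in D$, put $\theta'_e=\min\{\theta_e,\ \gamma\Pr(e\in B'\cap T\mid\mathcal P_e)\}$.

Let $G'=\{e\in D:U_e<\theta_e'\}$, so that $G'\subseteq G$.

**Lemma 5.2.** *The new state $(B',\theta')$ satisfies (I1)–(I3), with the current variable counted as processed. Moreover, for each $e\in D$,*
$$\Pr(e\in G\setminus G'\mid\mathcal P_e)\le\gamma\Pr\big(e\in(B\setminus B')\cap T\mid\mathcal P_e\big). \tag{5.3}$$

*Proof.* The set $B'$ depends only on processed variables, and so does the event $e\in T$ for $e\in D$. Since the variables are independent, the same is true of the conditional probabilities in step 3. This gives (I1). Condition (I2) holds by the definition of $\theta'$.

To prove (I3), fix $e\in D$ and let $\mathcal A_e$ be the event that
$$K\cup\big(G^0\cap\{1,\dots,e-1\}\big)\cup\{e\}$$
is feasible. The set $K$ and the part of $G$ that precedes $e$ are $\mathcal P_e$-measurable, so $\mathcal A_e\in\mathcal P_e$. If $e\in B'$, then $\mathcal A_e$ occurs, because $B'$ is feasible and contains $K\cup G^0$. Hence $\theta'_e=0$ outside $\mathcal A_e$. It follows that if $e\in G'$, then $e\in G$ and $\mathcal A_e$ occurs, so the scan puts $e$ into $G^0$. Thus $G'\subseteq G^0\subseteq B'$.

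Finally, $U_e$ is independent of $\mathcal P_e$, so the left side of (5.3) equals $\theta_e-\theta'_e$. By (I2) for the old state, this is at most
$$\gamma\big(\Pr(e\in B\cap T\mid\mathcal P_e)-\Pr(e\in B'\cap T\mid\mathcal P_e)\big)^+,$$
which is at most the right side of (5.3). □

**Processing the list.** There are two kinds of step.

- To process $T_j$, insert $K=T_j$.
- To process $U_a$, first compute the number $\tau_a=\gamma\Pr(a\in B)$ for the current state. Insert $K$, where $K=\{a\}$ if $U_a<\tau_a$ and $K=\emptyset$ otherwise. Then add $a$ to $D$, with threshold $\tau_a$.

We check that adding $a\in L_j$ to $D$ preserves the three conditions. Before $U_a$ is processed, $a$ can belong to $B$ only if $a\in T_j$. Hence
$$\tau_a\le\gamma x_a/M=px_a. \tag{5.4}$$
Condition (I1) is clear, and (I3) holds because $K\subseteq B'$. If $a\in B$, then $a\in B'\cap T$, whether $K$ is $\{a\}$ or empty. By (I1), the event $a\in B$ is independent of $\mathcal P_a$. Therefore $\gamma\Pr(a\in B'\cap T\mid\mathcal P_a)\ge\tau_a$, which is (I2).

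Let $G^*$ be the final selection. It is feasible by (I3). Toss a new fair coin for each element, and let $S$ consist of the elements of $G^*$ whose coins show heads.

For $1\le t\le m$, let $G_t$ be the selection just after $T_t$ has been processed, and let
$$N_t=\{a\in L_t:U_a<\tau_a\}.$$
Thresholds never increase, so
$$G^*\cap L_t\subseteq N_t,\qquad G^*\setminus H_t\subseteq G_t\subseteq E\setminus H_t. \tag{5.5}$$
Let $\mathcal E_t$ be the event that $T_j=\emptyset$ for all $j$ with $\max(1,t-r)\le j<t$.

**Theorem 5.3.** *For every $t$, we have $\Pr(\mathcal E_t)\ge1/2$ and*
$$\mathbf E\big[\,|G^*\cap L_t|\ \big|\ \mathcal E_t\big]\ge\frac{60}{64}\,p\ell_t,\qquad \mathbf E\big[\,|G_t\setminus G^*|\ \big|\ \mathcal E_t\big]\le\frac{7\lambda}{64}\,p\ell_t .$$

*Proof.* The union bound gives $\Pr(\mathcal E_t)\ge1-r/M=1/2$.

The total size of the sets inserted after $T_t$ is
$$\kappa=|N_t|+\sum_{j<t}\big(|N_j|+|T_j|\big).$$
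The numbers $\tau_a$ are deterministic. Hence conditioning on $\mathcal E_t$ does not affect the sets $N_j$, or the sets $T_j$ with $j<t-r$. By (5.1) and (5.4),
$$\mathbf E[\kappa\mid\mathcal E_t]\le p\ell_t+p\,x(H_{t-1})+\frac{x(H_{t-r-1})}M\le3p\ell_t. \tag{5.6}$$
Also, $T_t$ is independent of the pair $(\kappa,\mathcal E_t)$.

For $e\notin H_{t-1}$, the event $\mathcal E_t$ belongs to $\mathcal P_e$, so we may average (5.3) conditionally on $\mathcal E_t$. Sum the result over the elements $e\notin H_t$ and over all insertions after $T_t$. Since $|B\setminus B'|\le k|K|$ at each insertion,
$$\mathbf E\big[\,|G_t\setminus G^*|\ \big|\ \mathcal E_t\big]\le\gamma k\,\mathbf E[\kappa\mid\mathcal E_t]\le\frac{3M}{64}\,p\ell_t\le\frac{7\lambda}{64}\,p\ell_t .$$

Next sum over $e\in L_t$ instead. The set $(B\setminus B')\cap T\cap L_t$ is empty unless $T_t\ne\emptyset$, and this saves a factor $M$:
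$$\mathbf E\big[\,|N_t\setminus G^*|\ \big|\ \mathcal E_t\big]\le\gamma k\Pr(T_t\ne\emptyset)\,\mathbf E[\kappa\mid\mathcal E_t]\le\frac3{64}\,p\ell_t. \tag{5.7}$$

It remains to bound $|N_t|$ from below. Just after $T_t$ is inserted, it is contained in $B$. An element $a\in T_t$ is missing from $B$ when $U_a$ is reached only if the insertion of some element of $N_t$ removed it. There are at most $k|N_t|$ such elements, and none if $T_t=\emptyset$. Since $N_t$ is independent of $T_t$,
$$\mathbf E|N_t|=\sum_{a\in L_t}\tau_a\ge\gamma\Big(\frac{\ell_t}M-\frac{k\,\mathbf E|N_t|}M\Big)\ge p\ell_t(1-kp)=\frac{63}{64}\,p\ell_t .$$
Conditioning on $\mathcal E_t$ does not change this expectation. Subtracting (5.7) completes the proof. □

**Remark:** A nonempty set $T_j$ lets $B$ certify (I2) for the class $L_j$, but its insertion may destroy the selections in the next $O(\log k)$ classes. This is why $T_j$ is sampled only with probability $1/M$. The price is the factor $\lambda$ in Theorem 5.3, which cancels in the next section.

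## § 6. Analysis of the Algorithm

By (4.2), the algorithm loses part of $S$ only when $q_e>x_e$. The following lemma says that this requires about $\ln(1/p)$ units of information for each element lost. We write $\operatorname{Ent}$ for entropy and $I(\cdot\,;\cdot)$ for mutual information, both with natural logarithms.

**Lemma 6.1.** *Let $A$ be a random subset of a linearly ordered set $L\subseteq E$ such that*
$$\Pr(A=C)\le\prod_{e\in C}px_e\qquad\text{for all }C\subseteq L.$$
*Let $Z$ be a random variable with finitely many values. Let $\hat q_e$ be the conditional probability that $e\in A$, given $Z$ and the part of $A$ that precedes $e$. Then*
$$\sum_{e\in L}\mathbf E(\hat q_e-x_e)^+\le\frac{I(A;Z)+p\,x(L)}{\ln(1/p)} .$$

*Proof.* Let $\nu(\cdot\mid Z)$ be the conditional distribution of $A$. The hypothesis and the chain rule give
$$I(A;Z)\ge\mathbf E\ln\frac{\nu(A\mid Z)}{\prod_{e\in A}px_e}=\sum_{e\in L}\mathbf E\Big[\hat q_e\ln\frac{\hat q_e}{px_e}+(1-\hat q_e)\ln(1-\hat q_e)\Big].$$
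Put $\varphi_e(q)=q\ln\frac q{px_e}-q+px_e$. Since $(1-q)\ln(1-q)\ge-q$, we obtain
$$\sum_{e\in L}\mathbf E\,\varphi_e(\hat q_e)\le I(A;Z)+p\,x(L).$$
The function $\varphi_e$ is nonnegative and convex, and its derivative at $x_e$ is $\ln(1/p)$. Hence $\varphi_e(q)\ge(q-x_e)^+\ln(1/p)$, and the lemma follows. □

**Proposition 6.2.** *For every fixed arrival order and every $t$, the expected number of accepted elements of $L_t$ is at least $\frac7{128}\,p\ell_t$.*

*Proof.* Put $A=S\cap L_t$ and $Z=S\setminus H_t$. Let $W$ consist of all the variables in (5.2) other than $(U_e)_{e\in L_t}$, together with the coins of the elements of $H_{t-1}$. Then $W$ determines $\mathcal E_t$. It determines $G_t$ by (I1), and it determines $S\cap H_{t-1}$ by (I2).

For $e\in L_t$, let $\hat q_e$ be the conditional probability that $e\in A$, given $W$, $Z$, and the part of $A$ that arrives before $e$. This information determines the whole part of $S$ that arrives before $e$. So $q_e$ is a conditional expectation of $\hat q_e$. By Jensen's inequality,
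$$\mathbf E\min(q_e,x_e)\ge\mathbf E\min(\hat q_e,x_e)\ge\frac12\,\mathbf E\big[\hat q_e-(\hat q_e-x_e)^+\ \big|\ \mathcal E_t\big]. \tag{6.1}$$
By Theorem 5.3,
$$\sum_{e\in L_t}\mathbf E[\hat q_e\mid\mathcal E_t]=\mathbf E\big[\,|A|\ \big|\ \mathcal E_t\big]\ge\frac{30}{64}\,p\ell_t. \tag{6.2}$$

Now fix a value of $W$; everything in this paragraph is conditional on it. The variables $U_e$, $e\in L_t$, are still independent and uniform, and $A\subseteq N_t$. So (5.4) shows that $A$ satisfies the hypothesis of Lemma 6.1. By (5.5), $Z$ is a subset of the fixed set $G_t$, and hence
$$\operatorname{Ent}(Z)\le|G_t|\ln2 .$$
Given $A$ and $G^*$, the set $Z$ is a uniformly random subset of $G^*\setminus H_t$. Hence
$$\operatorname{Ent}(Z\mid A)\ge\operatorname{Ent}(Z\mid A,G^*)=\mathbf E|G^*\setminus H_t|\,\ln2 .$$
Subtracting gives $I(A;Z)\le\mathbf E|G_t\setminus G^*|\,\ln2$.

Apply Lemma 6.1 to $L_t$, ordered by arrival, and average over $W$ conditionally on $\mathcal E_t$. Since $\ln(1/p)=\lambda\ln2\ge\ln64>4$, Theorem 5.3 gives
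$$\sum_{e\in L_t}\mathbf E\big[(\hat q_e-x_e)^+\ \big|\ \mathcal E_t\big]\le\Big(\frac7{64}+\frac14\Big)p\ell_t=\frac{23}{64}\,p\ell_t. \tag{6.3}$$
Now sum (6.1) over $e\in L_t$, and use (4.2), (6.2), and (6.3). □

*Proof of Theorem 4.1.* Let $H$ be a nonempty prefix, and choose $H_j\subseteq H$ with $x(H)<2x(H_j)$. By Proposition 6.2, the expected number of accepted elements of $H$ is at least
$$\frac7{128}\,p\,x(H_j)\ge\frac7{16384k}\,x(H)\ge\frac{x(H)}{2400k}.$$
Multiply this inequality for $H=\{1,\dots,i\}$ by $w_i-w_{i+1}\ge0$, where $w_{n+1}=0$, and sum over $i$. □

## § 7. Lower Bounds

We first show that the linear dependence on $k$ is necessary. The example is the partition system of [1] and [9], with one more element.

**Proposition 7.1.** *No prophet inequality with ratio less than $k+1$ holds for all $k$-extendible systems.*

*Proof.* Take $N$ disjoint groups of $k$ elements, and one further group $\{z\}$. A set is feasible if it lies in one group. Feasible sets have at most $k$ elements, so the choice $Y=B\setminus A$ shows that the system is $k$-extendible.

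Let $0<\delta<1/k$. The element $z$ arrives last, and has value $1/\delta$ with probability $\delta$. Every other element has value 1 with probability $\delta$. All remaining values are 0.

As $N\to\infty$, the expected optimum tends to $1+(1-\delta)k$. If the first element that an algorithm accepts is not $z$, then its conditional expected value is at most $1+(k-1)\delta$. If it waits for $z$, its conditional expected value is at most 1. Now let $\delta\to0$. □

Next we show that Theorem 2.3 has no analogue for $k$-systems.

**Theorem 7.2.** *For every $\varepsilon>0$ and every integer $m\ge2$, there is an independence system with the following properties.*

1. *For all nonnegative weights, the greedy algorithm is within a factor $1+\varepsilon$ of optimal.*
2. *For some independent nonnegative values and some fixed, known arrival order, the expected optimum is at least $m/2$, while every online algorithm has expected value at most 2.*

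*Proof.* We may assume $\varepsilon\le1/2$.

*The system.* For $j=1,\dots,m$ in turn, we choose an integer $g_j\ge2$ and a new set $P_j$ of $n_j$ *positions*. Put $R_j=n_1+\dots+n_{j-1}$, and take $g_j-1\ge2R_j/\varepsilon$. Then let $n_j$ be a multiple of $g_j$ so large that the following holds.

$(*)$ If $Q\subseteq P_j$ and $|Q|\ge n_j/m$, then at most a fraction $1/m$ of the partitions of $P_j$ into blocks of size $g_j$ have no block inside $Q$.

To see that this is possible, draw the blocks of a random partition one at a time. Given its predecessors, each of the first $\lfloor n_j/(2mg_j)\rfloor$ blocks lies in $Q$ with probability at least $(2m)^{-g_j}$.

A *label of level $j$* specifies, for each $i>j$, a partition of $P_i$ into blocks of size $g_i$. Let $\Lambda_j$ be the number of such labels, so $\Lambda_m=1$. An *element of level $j$* is a pair consisting of a position in $P_j$ and a label of level $j$. A set of elements is feasible if they occupy distinct positions and no block of any of their labels is fully occupied.

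*The greedy algorithm.* Let $A$ be a maximal feasible subset of a set $V$ of elements, and let $A_i$ be its part of level $i$. Consider a position that occurs in $V$ but is not occupied by $A$, and take an element of $V$ at that position. It cannot be added to $A$, for one of two reasons.

(a) It would complete a block of the label of some element of $A$. Each such position in $P_i$ has its own block, in which $g_i-1$ positions are occupied. Each occupied position of $P_i$ lies in at most $R_i$ blocks of labels of $A$. So $P_i$ has at most $R_i|A_i|/(g_i-1)\le\varepsilon|A_i|/2$ positions of this kind.

(b) A block of its own label is fully occupied. If this ever happens, let $i$ be the largest level with $|A_i|\ge g_i$. All positions of this kind have level less than $i$, so there are at most $R_i\le\varepsilon|A|/2$ of them.

Thus at most $(1+\varepsilon)|A|$ positions occur in $V$, and this bounds the size of every feasible subset of $V$. Apply the bound to each initial segment of the order used by the greedy algorithm, and sum as in the proof of Theorem 4.1. This gives property 1.

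*The expected optimum.* Give each element of level $j$ the value $1/n_j$ with probability $1/\Lambda_j$, and the value 0 otherwise. Each position then carries an element of positive value with probability at least $1-1/e$. Choose positive elements greedily in the order of levels $1,\dots,m$. Reason (b) never applies. So by (a), in each level we fill at least a fraction $1/(1+\varepsilon/2)\ge4/5$ of the positions that carry a positive element. The expected optimum is therefore at least $\frac45(1-1/e)m>m/2$.

*Online algorithms.* Let the levels arrive in the order $m,\dots,1$. If the algorithm occupies fewer than $n_i/m$ positions in every level $i$, then its value is less than 1.

Otherwise, let $i$ be the first level to arrive in which it occupies at least $n_i/m$ positions. Each earlier level contributes less than $1/m$, and level $i$ contributes at most 1. Condition on the history up to the end of level $i$. By $(*)$, at most a fraction $1/m$ of the labels of any later level can still be used. The values in that level are independent of the history, so it contributes at most $1/m$ in expectation. The total is less than 2. □

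## § 8. Further Consequences and Questions

Theorem 4.1 holds for every distribution $\mu$ on $\mathcal I$. By a standard duality argument (see [3] and [12]), it therefore yields an online contention resolution scheme.

**Corollary 8.1.** *Let $\mathcal I$ be $k$-extendible, and let $x$ lie in the convex hull of its incidence vectors. Suppose the elements arrive in a known order and are active independently, $e$ with probability $x_e$. Then some randomized online rule always accepts a feasible set of active elements, and accepts each $e$ with probability at least $x_e/(2400k)$.*

*Proof.* There are finitely many deterministic rules, so the attainable vectors of acceptance probabilities form a polytope. If no point of this polytope dominated $x/(2400k)$, a separating hyperplane would give weights $w\ge0$ that contradict Theorem 4.1. □

We have not tried to optimize the constant 2400, and we do not know whether the ratio $k+1$ of Proposition 7.1 can be attained for $k\ge2$. Step 0 of the algorithm computes an entire distribution on feasible sets. Whether ratio $O(k)$ can be achieved in polynomial time, given a membership oracle, remains open.
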